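# Whitney Coordinates in Dimension $2d$: Nearly Optimal Stability for Certified Manifold Witnesses

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how stably a manifold witness can be written in the $2d$ coordinates of Whitney's strong embedding theorem. Let $M\subset\mathbb R^q$ be a connected closed $d$-manifold, and put $\nu=\operatorname{vol}(M)/\operatorname{reach}(M)^d$. For even $d\ge4$, we embed $M$ in $\mathbb R^{2d}$ with chord distortion $\nu^{1/(d-2)}$ up to logarithms, and $\nu^{1/(d-1)}$ if $M$ is orientable. Some spheres require distortion of order $\nu^{1/d}$, so these exponents are optimal up to a factor $1+O(1/d)$. Bounds of the same type hold for odd $d$ unless $d+1$ is a power of two, and a polynomial bound holds for every $d\ge2$. No constant depends on $q$. Manifolds therefore avoid the exponential instability that embeddable simplicial complexes can have in this dimension. The proof uses no Whitney disks. It lifts a sparse projection, using a parity identity and a bounded integer flow. The coordinates are Lipschitz and nonlinear; we do not assert that they are smooth.

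## 1. Introduction

Whitney (1936, 1944) showed that a smooth $d$-manifold embeds in $\mathbb R^{2d+1}$, and then in $\mathbb R^{2d}$. The second number cannot be lowered in general, as real projective space shows when $d$ is a power of two. For noisy data, injectivity is not enough. A decoder needs chord bounds

$$\kappa\,|x-y|\le|F(x)-F(y)|\le L\,|x-y|,\qquad x,y\in M, \tag{1}$$

because the distortion $L/\kappa$ multiplies every recording error.

Choi (2026) certifies a smooth witness $M$ near an unknown support and then verifies (1) for a linear map into $\mathbb R^{2d+1}$. That step requires the affine span of $M$ to have dimension at most $2d+1$. General witnesses and the dimension $2d$ are left outside its scope. We treat both, using only the reach and volume of the witness.

**Why dimension $2d$ is different.** In more than $2d$ coordinates, two sheets of $M$ can be separated by a small perturbation. In $2d$ coordinates they cross stably. Linear maps may fail altogether: two linked $d$-spheres in $\mathbb R^{2d+1}$ have chords in every direction. A random map can have about $\nu^2$ crossings, and Whitney's trick removes each by a long deformation. Such deformations can be unavoidably expensive. Freedman and Krushkal (2014) construct $d$-complexes that embed in $\mathbb R^{2d}$, but only with exponentially small thickness.

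**The lifting mechanism and its contribution.** We first map $M$ to $\mathbb R^{2d-k}$ for a suitable small $k$, so that few sheets come close to any point. The pairs with a common image form a $k$-manifold. The remaining $k$ coordinates must separate these pairs. On each component, the only obstruction is a parity, and Wu's formula shows that it vanishes. The quantitative point is that the obstruction can then be removed by an integer flow of size at most two, however large the component is. Thus the topological step costs only a constant. One coordinate of the projection records how much room each sheet needs, which lets a single construction preserve distances at all scales.

## 2. Related work

**Dimension reduction.** Random linear maps preserve chords of a manifold in a number of coordinates that grows with $\log\nu$ (Baraniuk and Wakin, 2009). In fixed dimension $m$, Matoušek (1990) embeds $N$-point metric spaces with distortion $N^{2/m}$ up to logarithms. He derives a matching lower bound for even $m$ from the van Kampen–Flores theorem. Our first projection and our lower bound adapt his arguments.

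**Thick embeddings.** Gromov and Guth (2012) embed bounded-degree $d$-complexes with unit thickness in a ball of radius $N^{1/(m-d)+\epsilon}$, for $m\ge2d+1$. Chambers, Dotterrer, Manin and Weinberger (2018) give smooth versions in that range. We use the Gromov–Guth scheme of a coarse random map followed by a fine perturbation. Their last step is general position, which is unavailable at $m=2d$. We know of no earlier distortion bound in terms of reach and volume in that dimension.

**Projected embeddings.** Whether a generic map lifts to an embedding is a classical qualitative question. For projections to $\mathbb R^{2d-1}$, see Szűcs (1992) and Saeki and Sakuma (1996). Akhmetiev (1996) and Melikhov (2004) prove componentwise vanishing results of Hopf-invariant type. Lemma 6 belongs to this line, and we make no priority claim for it. Our additions are the uniform lifting bound and the projection to which it is applied.

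## 3. Contributions and logical scope

1. **Nearly optimal coordinates.** Theorem 1 and Corollary 2 give the upper bounds. Proposition 3 shows how little their exponents can improve.
2. **Thickness in the critical dimension.** Theorem 1 also covers geodesic distance and combinatorial thickness.
3. **Remaining dimensions.** For $d=2$ and $d=2^j-1$, we obtain only a polynomial bound with an unspecified exponent (Proposition 4).
4. **Decoding.** Corollary 5 composes the coordinates with a support certificate. It does not assert that the latent support is a manifold.

## 4. Setting and coordinate targets

A *witness* is a connected compact smooth $d$-submanifold of some $\mathbb R^q$, without boundary. Let $D(M)$ be the infimum of $L/\kappa$ over maps $F:M\to\mathbb R^{2d}$ satisfying (1).

We identify a point of a finite simplicial complex $K$ with its vector of barycentric coordinates. Write $\|x-y\|_K$ for the $\ell^1$ distance. The *carrier* of $x$ is the smallest simplex containing it. We often use the following fact.

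**(CF)** If $\|x-y\|_K=\epsilon\le1$, the two carriers share a point within distance $\epsilon$ of both $x$ and $y$.

Indeed, normalize the coordinatewise minimum of $x$ and $y$.

Let $K$ be a combinatorial triangulation of a closed smooth $d$-manifold, with $N$ vertices, and let $\varrho$ be a metric on $|K|$. The pair is *$A$-admissible* if every vertex lies in at most $A$ simplices and

$$\varrho(x,y)\ge A^{-1}\|x-y\|_K\ \text{ always},\qquad \varrho(x,y)\le A\|x-y\|_K\ \text{ within each simplex}. \tag{2}$$

Let $\alpha$ be the largest power of two dividing $d+1$. Put

$$k=\begin{cases}1,& d\ge4\text{ is even and }|K|\text{ is orientable},\\ 2\alpha,&\text{otherwise},\end{cases}\qquad p=d-k,\qquad m=2d-k. \tag{3}$$

Then $p\ge1$ exactly when $d\ne2$ and $d+1$ is not a power of two. In that case $p\ge(d-2)/3$.

| Case | Exponent $1/p$ |
|---|---|
| $d\ge4$ even, orientable | $1/(d-1)$ |
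| $d\ge4$ even, nonorientable | $1/(d-2)$ |
| $d\ge5$, $d\equiv1\pmod 4$ | $1/(d-4)$ |
| $d\ge11$, $d\equiv3\pmod 8$ | $1/(d-8)$ |

Constants $c,C$ depend only on $d$ and $A$. The notation $a\lesssim b$ means $a\le C(\log N)^Cb$.

## 5. Theory and coordinate guarantees

**Theorem 1 (Stable embedding in dimension $2d$).** *Let $(K,\varrho)$ be $A$-admissible, with $p\ge1$. There is a map $F:|K|\to\mathbb R^{2d}$ such that, for all $x,y$,*

$$\varrho(x,y)\le|F(x)-F(y)|\le C\,N^{1/p}(\log N)^C\,\varrho(x,y).$$

*Detailed proof.* Appendix D.1.

Take $\varrho=\|\cdot\|_K$. Disjoint simplices then have images at distance at least two, and the whole image has diameter $\lesssim N^{1/p}$. This is a thick embedding in the dimension where complexes can need exponential size.

**Corollary 2 (Coordinates from reach and volume).** *A witness with $p\ge1$ and $\nu=\operatorname{vol}(M)/\operatorname{reach}(M)^d$ satisfies*

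$$D(M)\le C_d\,\nu^{1/p}\log^{C_d}(2+\nu).$$

*Detailed proof.* Appendix D.2.

**Proposition 3 (Lower bound).** *For every $d$ and every sufficiently large $\nu$, some witness diffeomorphic to $S^d$ has $\operatorname{vol}(M)/\operatorname{reach}(M)^d\le\nu$ and $D(M)\ge c_d\,\nu^{1/d}$.*

*Detailed proof.* Appendix E.

**Proposition 4 (Polynomial stability in every dimension).** *For $d\ge2$, every witness satisfies $D(M)\le(2+\nu)^{C_d}$.*

*Detailed proof.* Appendix F.

### 5.1 Composition with a support certificate

Suppose a procedure issues a witness $M$ and a bound $\widehat\epsilon<\operatorname{reach}(M)$ for a latent support $E$. Suppose also that issuance with $d_H(E,M)>\widehat\epsilon$ has probability at most $\delta_*$, as in Theorem 1 of Choi (2026). Let $\pi_M$ be nearest-point projection. Scale the map from Corollary 2 or Proposition 4 to be $1$-Lipschitz, and let $D$ be its distortion.

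**Corollary 5 (Decoding).** *Outside an event of probability $\delta_*$, every issued output has the following property. If $z\in E$, $|u-F(\pi_Mz)|\le b$, and $\widehat z\in M$ minimizes $|F(\widehat z)-u|$, then*

$$|\widehat z-z|\le\widehat\epsilon+2Db.$$

*Detailed proof.* Appendix D.3.

### 5.2 Parity, lifting and projection

Theorem 1 combines three statements. Throughout, $M=|K|$ and $p\ge1$. Let $B$ be the manifold of unordered pairs of distinct points of $M$. A map on ordered pairs is *odd* if exchanging the points changes its sign. Its zeros are counted in $B$.

**Lemma 6 (Componentwise parity).** *Let $\Psi$ and $u$ be continuous odd maps with values in $\mathbb R^m$ and $\mathbb R^k$. Let $Y\subset B$ be a compact, relatively open subset of the zero set of $\Psi$. Suppose $u$ has finitely many zeros on $Y$, and $(\Psi,u)$ has odd local degree at each. Then their number is even.*

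*Detailed proof.* Appendix A.

Let $K_2$ triangulate $M$. Let $L$ be a simplicial complex in $\mathbb R^m$ whose vertices are properly colored with $d+1$ colors. A simplicial surjection $f:K_2\to L$ is *regular* if it is injective on simplices and satisfies three conditions.

- **(R1)** Every fiber has at most $2^{m(d+1)}$ points.
- **(R2)** The map $\Psi(x,y)=f(x)-f(y)$ is a topological submersion at each point of $Z=\{(x,y):x\ne y,\ f(x)=f(y)\}$. In particular, $Z$ is a $k$-manifold without boundary.
- **(R3)** Points with three or more preimages lie in the $(k-1)$-skeleton of $L$. There are none if $k=1$.

**Lemma 7 (Uniform lifting).** *For every regular $f$ there is $\phi:M\to\mathbb R^k$ with $|\phi|\le C$ and, for all $x,y$,*

$$|\phi(x)-\phi(y)|\le C\|x-y\|_{K_2},\qquad \|x-y\|_{K_2}\le C\big(\|f(x)-f(y)\|_L+|\phi(x)-\phi(y)|\big). \tag{4}$$

*The constant depends only on $d$.*

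*Detailed proof.* Appendix B.

**Proposition 8 (Sparse projection).** *Let $(K,\varrho)$ be $A$-admissible and put $T=N^{1/p}$. There are a regular map $f:K_2\to L$ and a $1$-Lipschitz function $\delta:|L|\to(0,1]$ with the following properties, where $\delta_x=\delta(f(x))$:*

- *(a) $|f(x)-f(y)|\lesssim\varrho(x,y)$;*
- *(b) $\varrho(x,y)\lesssim T\,(|f(x)-f(y)|+\delta_x+\delta_y)$;*
- *(c) $\delta(z)\|z-z'\|_L\lesssim|z-z'|$ for $z,z'\in|L|$;*
- *(d) $\varrho(x,y)\lesssim\delta_x\|x-y\|_{K_2}$ whenever $\|x-y\|_{K_2}\le1$;*
- *(e) $\delta_x\|x-y\|_{K_2}\lesssim\varrho(x,y)$.*

*Detailed proof.* Appendix C.

## 6. Discussion and limitations

**Exponents.** For orientable witnesses of even dimension $d\ge4$, the worst-case exponent lies between $1/d$ and $1/(d-1)$. We have not closed this gap. When $d+1$ is a power of two, our parity argument does not apply. Surfaces and three-manifolds are therefore covered only by Proposition 4.

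**Regularity and implementation.** The maps are bi-Lipschitz embeddings, which suffices for decoding. We do not prove that they can be smoothed with the same distortion. The constants depending on $d$ have not been evaluated, and no implementation is claimed.

## Appendix A. Proof of Lemma 6

All cohomology has coefficients in $\mathbb Z/2$. Let $\lambda$ be the line bundle on $B$ associated with the double cover by ordered pairs, and put $\omega=w_1(\lambda)$.

**Step 1: reduce to a characteristic number.** The maps $\Psi$ and $u$ are sections of $m\lambda$ and $k\lambda$. Choose a relatively compact open set $U\supset Y$ whose closure meets the zero set of $\Psi$ only in $Y$. Approximate both sections by smooth ones in general position. This preserves the mod-two count of common zeros in $U$.

The zeros of the new $\Psi$ in $U$ form a closed smooth $k$-manifold $Y'$ with

$$TY'\oplus m\lambda=TB|_{Y'}. \tag{5}$$

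The count equals $\langle\omega^k,[Y']\rangle$.

If $k=1$, then $M$ is orientable and $d$ is even, so $B$ is orientable. The manifold $Y'$ is a union of circles and $m$ is odd. Hence (5) gives $\omega|_{Y'}=0$. From now on let $k=2\alpha$.

**Step 2: the extended square.** We use the standard description of $H^*((M\times M)\times_{\mathbb Z/2}S^\infty)$; see Milgram (1974). It is spanned by transfer classes, which are annihilated by $\omega$, and by classes $\omega^jP(a)$. Here $a\in H^n(M)$ and $P(a)$ has degree $2n$. One has $P(ab)=P(a)P(b)$ and, modulo transfers,

$$\mathrm{Sq}\,P(a)=\sum_i(1+\omega)^{n-i}P(\mathrm{Sq}^ia).$$

Let $J_n$ be spanned by the transfers and the classes $\omega^jP(a)$ with $\deg a\ge n$. These are ideals, and $J_nJ_1\subset J_{n+1}$.

The bundle $TB$ is pulled back from the bundle induced by $TM\times TM$. Over $\{(x,x)\}\times\mathbb{RP}^\infty$, that bundle is $\mathbb R^d\oplus d\lambda$. Its total Stiefel–Whitney class is therefore $(1+\omega)^d$ modulo $J_1$. By (5), $w(Y')^{-1}$ is pulled back from a class congruent to $(1+\omega)^{d-k}$ modulo $J_1$.

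**Step 3: apply Wu's formula.** For $a\in H^n(M)$ and $0\le n<\alpha$, put

$$I_n(a)=\langle\omega^{k-2n}P(a),[Y']\rangle.$$

We prove $I_n=0$ by descending induction on $n$. Let $s$ be the largest power of two dividing $d+1-n$. Then $n+s\le\alpha$, so $j=k-2n-s\ge1$.

The class $z=\omega^jP(a)$ has degree $k-s<k$. Wu's formula gives

$$\langle w(Y')^{-1}\mathrm{Sq}\,z,[Y']\rangle=\langle z,[Y']\rangle=0.$$

By Step 2, the class on the left is $\omega^j(1+\omega)^{d-n-s}P(a)$ modulo $\omega^jJ_{n+1}$. The latter terms contribute numbers $I_{n'}$ with $n<n'\le n+s/2<\alpha$, which vanish by induction. Hence

$$\binom{d-n-s}{s}I_n(a)=0.$$

Since $d-n-s\equiv-1\pmod{2s}$, the coefficient is odd. Thus $I_n=0$, and $I_0(1)=0$ is the assertion. ∎

## Appendix B. Proof of Lemma 7

**Step 1: a linear first attempt.** Label each vertex $a$ of $K_2$ by the color of $f(a)$ and by its index in that fiber. By (R1), the labels come from a finite set depending only on $d$.

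Fix generic vectors $\zeta\in\mathbb R^k$, one for each label. Consider differences of two distinct vectors of the same color. Genericity means that any $k$ such differences with distinct colors are independent, and that any $k-1$ of them remain independent after deleting the last coordinate. Let $\phi_0$ be the linear extension of these vertex values. Put $u_0(x,y)=\phi_0(x)-\phi_0(y)$.

A *double simplex* is an ordered pair of distinct simplices with the same image, parametrized by that image. Their interiors partition $Z$, so they have dimension at most $k$. A vertex of a double simplex is *split* if its two preimages $a_i,a_i'$ differ. The double simplex is *free* if all its vertices are split. In barycentric coordinates $\theta_i$,

$$u_0=\sum_{i\text{ split}}\theta_i(\zeta_{a_i}-\zeta_{a_i'}),\qquad \|x-y\|_{K_2}=2\sum_{i\text{ split}}\theta_i. \tag{6}$$

Thus $u_0$ can vanish on $Z$ only in the interior of a free $k$-simplex. It does so at most once there, with local degree $\pm1$. By (R2) and Lemma 6, each compact component of the image of $Z$ in $B$ contains an even number of zeros.

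**Step 2: the case $k=1$.** The image of $Z$ in $B$ consists of arcs and circles. On each circle, the section $u_0$ of $\lambda$ has an even number of simple zeros, so $\lambda$ is trivial there. Hence there is an odd, locally constant function $u:Z\to\{\pm1\}$.

There are no triple points. Set $\phi(a)=u(a,a')$ when distinct vertices $a,a'$ have the same image. Set $\phi=0$ at other vertices and extend linearly. Then $|\phi(x)-\phi(y)|=\|x-y\|_{K_2}$ on $Z$, and Step 6 completes this case. In Steps 3–5, assume $k\ge2$.

**Step 3: a half-integer flow.** Form a graph with one node for each unordered free $k$-simplex, together with an extra *ground* node. Each free $(k-1)$-simplex lies in exactly two double $k$-simplices, by (R2). Its unordered pair gives an edge joining the corresponding nodes, with a nonfree simplex represented by ground.

Choose an ordering and an orientation for each node and edge. Let $\chi(S)$ be the degree of $u_0/|u_0|$ on the boundary of the node $S$. Suppose we change the map, oddly, inside each edge $R$ by relative degree $b(R)$. Then $\chi$ changes by $\partial b$, where $R$ contributes $\pm b(R)$ at each nonground end. Reversing the order of a pair multiplies all degrees by $(-1)^k$; these signs are included in $\partial$.

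Let $u_0'$ consist of the first $k-1$ coordinates of $u_0$. In a free $k$-simplex, its zero set is empty or is a segment joining interior points of two facets. At such an endpoint, $u_0/|u_0|$ equals one of the poles $\pm e_k$. Let $\beta(R)$ be half the local degree at that point, or zero if $R$ contains no such point.

The degree $\chi(S)$ can be counted at either pole. Averaging the two counts gives

$$\partial\beta=\chi,\qquad \beta(R)\in\{0,\pm\tfrac12\}. \tag{7}$$

The support of $\beta$ has degree zero or two at every nonground node. It therefore splits into cycles avoiding ground and paths from ground to ground, disjoint away from ground.

**Step 4: round the flow.** Along each such path or cycle, choose values $\varepsilon(R)=\pm\frac12$ successively so that $\partial\varepsilon=0$ at the nodes passed. Set $\varepsilon=0$ elsewhere. At the last node of a cycle we may be left with $\partial\varepsilon=\pm1$; call that node a *defect*. Negating $\varepsilon$ on its cycle reverses this sign and affects no other node.

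A graph component without ground contains an even number of defects. To see this, note that its simplices form a compact set closed under passage through facets. Since $Z$ is a manifold, they form a compact component of its image in $B$. The sum of $\chi$ over this component is even by Step 1. The sum of $\partial(\beta+\varepsilon)$ is also even, since $\beta+\varepsilon$ is integral and each edge has two ends. Subtracting and using (7) proves the claim.

In each component choose a spanning tree, rooted at ground when ground is present. Keep the edges with an odd number of defects below them. They split into edge-disjoint paths that join each defect to another defect or to ground.

Give the edges of these paths values $\gamma=\pm1$ that cancel at interior nodes. Then $\partial\gamma=\pm1$ at the defects and is zero at other nonground nodes. Choose the sign of $\varepsilon$ on each defective cycle so that $\partial\varepsilon=-\partial\gamma$. We obtain

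$$b=\beta+\varepsilon+\gamma,\qquad b(R)\in\mathbb Z,\qquad |b(R)|\le2,\qquad\partial b=\chi. \tag{8}$$

**Step 5: realize the flow.** Keep $\phi=\phi_0$ over the $(k-2)$-skeleton of $L$.

Over an interior point of a $(k-1)$-simplex of $L$, the values of $\phi_0$ at the preimages are distinct, by (6). Deform this family of configurations inside a small interior ball so that it is constant on a smaller ball. For each free pair $R$ over this simplex, insert there $|b(R)|$ copies of the following $(k-1)$-parameter motion. One point of the pair travels along a path avoiding all other points, sweeps a tiny sphere around its partner, and returns. Orient the sphere so that the relative degree of the pair changes by $-b(R)$.

For every other pair, this motion changes the difference map only by a homotopy through nonvanishing maps, supported in the ball.

Now take a $k$-simplex of $L$ with two preimages. By (R3) it cannot have more. The difference $u$ of the two values of $\phi$ is prescribed on its boundary.

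- If the pair is free, the boundary degree is $\chi-\partial b=0$. Hence $u$ has a nonvanishing extension.
- If the pair is not free, it has at most one free facet. If there is one, extend its values homogeneously toward the opposite vertex, where $u=0$. Otherwise start with $u_0$. On the remaining facets this preliminary map equals $u_0$. Insert the homotopies of the previous paragraph in thin collars over their balls. The result has the prescribed boundary values and vanishes only on the face spanned by the unsplit vertices.

Extend the sum of the two values of $\phi$ by coning to zero at the barycenter. The sum and difference determine $\phi$ on both preimages. Every remaining simplex of $L$ has one preimage. Extend $\phi$ over these by coning, in order of dimension.

All these maps can be chosen Lipschitz. By (R1) and (8), only finitely many patterns of labels and integers occur over a closed simplex. Fix one choice for each pattern. Near an unsplit face, $u$ is either the linear map (6) or a homogeneous extension of a nonvanishing map. Away from that face, compactness applies. Consequently

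$$|\phi(x)-\phi(y)|\ge c\,\|x-y\|_{K_2}\qquad\text{whenever }f(x)=f(y). \tag{9}$$

**Step 6: pass to all pairs.** The map $\phi$ is bounded and uniformly Lipschitz on simplices. Fact (CF) gives the first inequality in (4).

The second is trivial if $\epsilon=\|f(x)-f(y)\|_L>1$. Otherwise apply (CF) in $L$, and lift the common point to the carriers of $x$ and $y$. The lifts $x',y'$ have the same image and lie within $\epsilon$ of $x,y$. By (9),

$$\|x-y\|_{K_2}\le2\epsilon+C|\phi(x')-\phi(y')|\le C\epsilon+C|\phi(x)-\phi(y)|.\qquad∎$$

## Appendix C. Proof of Proposition 8

Replace $K$ by its barycentric subdivision. This changes $N$ and $A$ by bounded factors and gives a proper vertex coloring $i(v)\in\{0,\ldots,d\}$. Note that $m-1\ge d$ and $m-1\ge2p$.

**Step 1: a random projection and weights.** By Bourgain (1985), the vertices embed in Euclidean space with distortion $O(\log N)$. Compose this embedding with a Gaussian matrix into $\mathbb R^{m-1}$, and call the images $g_v$. After scaling, the following hold:

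- With probability at least $3/4$, all pairs satisfy $|g_v-g_w|\le\varrho(v,w)/(2A)$.
- For $v\ne w$ and $s>0$, one has $\mathbb P\{|g_v-g_w|\le s\varrho(v,w)\}\lesssim s^{2p}$.

Let $R$ be a constant fixed in Step 2. Since $T^{2p}=N^2$, a union bound and Markov's inequality give a realization with

$$\frac{\varrho(v,w)}T\lesssim|g_v-g_w|\le\frac{\varrho(v,w)}{2A},\qquad \sum_{|g_v-g_w|\le2R}\varrho(v,w)^{2p}\lesssim N^2. \tag{10}$$

In particular, adjacent vertices have images within distance one.

For $b\in\mathbb Z^{m-1}$, let $S_b=\{v:|g_v-b|\le R\}$. If $S_b$ is nonempty, averaging gives a vertex $c_b\in S_b$ with

$$\sum_{v\in S_b}\varrho(v,c_b)^{2p}\lesssim N^2/|S_b|.$$

Cauchy–Schwarz then gives $\sum_{v\in S_b}\varrho(v,c_b)^p\lesssim N$. Put

$$t_v=1+\max_{b:\,v\in S_b}\varrho(v,c_b).$$

Each $S_b$ meets boundedly many others, so

$$\sum_{v\in S_b}t_v^p\lesssim N,\qquad \varrho(v,w)\le t_v+t_w\quad(v,w\in S_b). \tag{11}$$

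In particular $t_v\lesssim T$.

**Step 2: a scale that grows with height.** Let $e_0=0$, and let $e_1,\ldots,e_d$ be coordinate vectors in $\mathbb R^{m-1}$. Take independent $\xi_v$, uniform on $[0,1]^m$. Define

$$f_1(v)=\big(g_v+C_0e_{i(v)},\ \log_2t_v\big)+\xi_v,$$

and extend linearly. For a large constant $C_0$, every outcome satisfies

$$\|x-y\|_K\le|f_1(x)-f_1(y)|\le Q\|x-y\|_K\quad\text{within each simplex}. \tag{12}$$

Here $Q=C_1\log N$, and $C_1$ is as large as later steps require.

The first $m-1$ coordinates of $f_1(x)$ lie within a constant of $g_v$, for each vertex $v$ of a simplex containing $x$. Fix $R$ so that all simplices whose images can meet a given ball of radius three have their vertices in one set $S_b$.

For $z\in\mathbb R^m$, define

$$\delta(z)=\delta_0\,2^{z_m},\qquad \delta_0=Q^{-5}/\max\{T,\max_vt_v\}.$$

Then $1/T\lesssim\delta_0\le1/T$. Within distance one of any possible image, $\delta\le4Q^{-5}$. We claim that some outcome has the following property:

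$$\text{for every }z\in f_1(M),\ \text{the ball }B(z,Q^3\delta(z))\text{ meets the images of}\lesssim1\text{ simplices}. \tag{13}$$

Fix a center $z$ within distance one of a possible image, and put $s=4Q^3\delta(z)\le1$. A $d$-simplex has a net of $C(Q/s)^d$ points whose images are $s$-dense in its image. Each such image has bounded density, because some barycentric coordinate is at least $1/(d+1)$. The simplex therefore meets $B(z,s)$ with probability at most $CQ^ds^{m-d}=CQ^ds^p$.

It can do so only if it has a vertex in the relevant $S_b$ with $t_v\ge2^{z_m-2}$. By (11), there are $\lesssim N2^{-pz_m}$ such simplices. The expected number meeting the ball is thus $\lesssim N\delta_0^p\le1$.

Divide the $d$-simplices into boundedly many classes of pairwise disjoint simplices. The events are independent within each class. Chernoff's inequality bounds the count by $\lesssim1$ outside probability $N^{-C}$, for any prescribed $C$. A grid of mesh $\delta_0/m$ has only polynomially many relevant centers. A union bound proves (13).

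**Step 3: a graded triangulation.** Write $\delta^1_x=\delta(f_1(x))$. Send the barycenter of each simplex of $K$ to the indicator vector of its vertex set. This identifies $M$, piecewise linearly and with bounded distortion on each simplex, with a complex of unit cubes.

Subdivide each $d$-cube dyadically, stopping when the side is at most the minimum of $\delta^1$ on the cube. The function $\log_2\delta^1$ is $CQ$-Lipschitz on cubes, and $\delta^1\le4Q^{-5}$. Hence a stopped cube has side in $[\delta^1_x/3,\delta^1_x]$ for each of its points $x$. Touching cubes have sides within a factor of two.

Assign to each point the smallest open face of a stopped cube that contains it. These faces form a cell complex. Cone them from their centers in order of dimension. The result is a combinatorial triangulation $K_1$ of bounded degree, with finitely many simplex shapes up to scale. Within each of its simplices,

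$$c\,\delta^1_x\|x-y\|_{K_1}\le\|x-y\|_K\le C\,\delta^1_x\|x-y\|_{K_1}. \tag{14}$$

Call vertices $v,w$ of $K_1$ *neighbors* if $|f_1(v)-f_1(w)|\le Q^2\max(\delta^1_v,\delta^1_w)$. By (12)–(14), each vertex has $\lesssim1$ neighbors.

**Step 4: general position on a lattice.** First consider a linear map $f$ into $\mathbb R^m$ from the $d$-skeleton of a simplex with $n\le(m+1)(d+1)$ vertices. For affinely independent barycentric vectors $x_1,\ldots,x_r$, the tuple

$$\big(f(x_i)-f(x_1)\big)_{i=2}^r \tag{15}$$

is a surjective linear function of the vertex positions.

By parametric transversality, almost all positions have the following properties. The map $f$ is injective on simplices. For $2\le r\le m+1$, zero is a regular value of (15) on the affinely independent tuples in each product of open simplices. The exceptional positions form a semialgebraic null set. They lie in the zero set of a nonzero polynomial $\Pi_n$, depending only on $n,d,m$.

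For each vertex $v$ of $K_1$, let $\eta_v$ be a power of two with $H\le\delta^1_v/\eta_v<2H$. We choose

$$f(v)\in\eta_v\mathbb Z^m\cap B(f_1(v),\delta^1_v)$$

so that $\Pi_n\ne0$ on every tuple of distinct, pairwise neighboring vertices.

To do this, choose scalar coordinates one at a time, keeping each polynomial nonzero in its remaining variables. A coordinate occurs in $\lesssim1$ polynomials of bounded degree, so it has $\lesssim1$ forbidden values. A value $H\lesssim1$ therefore suffices.

Extend $f$ linearly over $K_1$. Then $|f(x)-f_1(x)|\le CQ\delta^1_x$, so $\delta_x$ and $\delta^1_x$ are comparable. Simplices whose images have a common point have pairwise neighboring vertices. We can now check (R1)–(R3).

Affinely independent $r$-tuples in a fiber form a set of dimension at most $rd-(r-1)m$. For $r=m+1$ this is negative. A fiber therefore lies in the affine hull of at most $m$ of its points, so it involves at most $m(d+1)$ vertices. Each simplex contains at most one point of the fiber. This proves (R1).

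Three distinct collinear barycentric vectors lie in one simplex, so they cannot lie in one fiber. Triple points thus have dimension at most $3d-2m=2k-d\le k-1$. For $k=1$ this dimension is negative. This proves (R3).

Near $(x,y)\in Z$, the manifold $M\times M$ is a product. One factor is the product of the open carriers. The other is a product of cones on their links, hence a Euclidean space. In these coordinates $\Psi(a,c)=\ell(a)+h(c)$, with $\ell$ affine. The case $r=2$ says that $\ell$ is onto. This proves (R2).

**Step 5: make the map simplicial.** Within distance $CQ\delta(z)$ of a point $z\in f(M)$, use *local coordinates*. Their origin is a nearby vertex image, and their unit is the smallest nearby $\eta_v$. All nearby vertex images become integer vectors of size $\lesssim1$. For each simplex $\sigma$ of $K_1$, fix boundedly many hyperplanes cutting out $f(\sigma)$, with integer coefficients $\lesssim1$ in these coordinates.

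For $z\in f(M)$, let $\mathcal H(z)$ consist of the hyperplanes of every $\tau$ such that $f(\tau)$ meets some $f(\sigma)$ containing $z$. Define the *cell* of $z$ to be the relatively open face of this arrangement containing $z$.

All points of that face belong to exactly the same sets $f(\tau)$. They therefore have the same $\mathcal H$, and the cells partition $f(M)$. On the boundary of a cell, $\mathcal H$ can only grow. Hence the closure of each cell is a union of cells.

In each $j$-cell choose the average of $j+1$ affinely independent vertices of its closure. Cone from these points in order of dimension, and color each by $j$. This gives a triangulation $L$ in which every $f(\sigma)$ is a subcomplex. Pulling back gives a subdivision $K_2$ of $K_1$, and $f:K_2\to L$ is regular. By Cramer's rule, the vertices of $L$ have rational local coordinates with numerators and denominators $\lesssim1$.

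**Step 6: the five inequalities.** The function $\delta$ is $1$-Lipschitz on the half-space where it is at most one, which contains $|L|$.

*(c)* This is trivial if $|z-z'|>\delta(z)$. Otherwise put the carriers $S,S'$ in common local coordinates. If they are disjoint, their $\ell^\infty$ distance is the positive value of a linear program of bounded size, with numerators and denominators $\lesssim1$. Cramer's rule makes this value $\gtrsim1$.

If they meet, the difference of the barycentric vectors lies in the cone

$$\Big\{w:\ \textstyle\sum_vw_v=0,\quad w_v\ge0\text{ on }S\setminus S',\quad w_v\le0\text{ on }S'\setminus S\Big\}.$$

A small multiple of any vector in this cone is the difference of a point of $S$ and a point of $S'$. Since $L$ is embedded, $\sum_vw_vv\ne0$ unless $w=0$. The minimum of $|\sum_vw_vv|_\infty$ on $\|w\|_1=1$ is computed by boundedly many linear programs of the same kind, so it is $\gtrsim1$. The local unit is $\gtrsim\delta(z)$, which proves (c).

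*(a)* By (12) and (14), $f$ is $CQ$-Lipschitz on each simplex of $K$. Fact (CF) and (2) handle the case $\|x-y\|_K\le1$. Otherwise $\varrho(x,y)\ge1/A$. Use (10) together with $|f(x)-(g_v,0)|\le CQ$, where $v$ is a vertex of the carrier of $x$ in $K$.

*(b)* In the $K$-carriers of $x$ and $y$, choose vertices $v,w$ of least weight $t$. Then $\delta_x\gtrsim t_v/T$ and $\delta_y\gtrsim t_w/T$. If $|f(x)-f(y)|\le1$, the two vertices lie in one $S_b$. By (11),

$$\varrho(x,y)\le t_v+t_w+4A\lesssim T(\delta_x+\delta_y).$$

Otherwise $|g_v-g_w|\le C|f(x)-f(y)|$, and (10) gives $\varrho(x,y)\lesssim T|f(x)-f(y)|$.

*(d)* Subdivision gives $\|x-y\|_{K_1}\le\|x-y\|_{K_2}$. Apply (CF) in $K_1$, then (14) and (2).

*(e)* This is trivial if $\varrho(x,y)>\delta_x$. Within a simplex of $K_1$, injectivity gives $\|x-y\|_{K_2}=\|f(x)-f(y)\|_L$, so (c) and (a) apply. In the remaining case, (CF) joins $x$ to $y$ by two segments of total $K$-length at most $2A\varrho(x,y)$. The scale along them is comparable to $\delta_x$. Sum over the simplices of $K_1$ that they cross. ∎

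## Appendix D. Proofs of the coordinate guarantees

### D.1 Proof of Theorem 1

Take $f,\delta$ from Proposition 8 and $\phi$ from Lemma 7. Define

$$F(x)=\big(f(x),\ \delta_x\phi(x)\big)\in\mathbb R^{m+k}=\mathbb R^{2d},$$

and put $s=|F(x)-F(y)|$. Since $\phi$ is bounded and $\delta$ is $1$-Lipschitz, (4), (a) and (e) give

$$s\le C|f(x)-f(y)|+C\delta_x\|x-y\|_{K_2}\lesssim\varrho(x,y).$$

In the other direction,

$$\delta_x|\phi(x)-\phi(y)|\le s+C|\delta_x-\delta_y|\le Cs.$$

Multiply the second inequality in (4) by $\delta_x$ and use (c). This gives $\delta_x\|x-y\|_{K_2}\lesssim s$, and the same holds for $\delta_y$.

If $\|x-y\|_{K_2}\le1$, then (d) gives $\varrho(x,y)\lesssim s$. Otherwise $\delta_x+\delta_y\lesssim s$, and (b) gives $\varrho(x,y)\lesssim Ts$. Rescaling $F$ completes the proof. ∎

### D.2 Proof of Corollary 2

Scale $M$ to have reach one. Its sectional curvatures then lie in $[-2,1]$, and its injectivity radius is at least $\pi$ (Aamari et al., 2019, Proposition A.1). Chords of length at most $1/2$ are at least half the geodesic distance between their ends (Niyogi, Smale and Weinberger, 2008, Proposition 6.3).

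We use the following triangulation theorem (Boissonnat, Dyer and Ghosh, 2018; Bowditch, 2020). Under these curvature and injectivity bounds, a closed Riemannian manifold has a smooth triangulation that is $C_d$-bi-Lipschitz for the standard path metric and has degree at most $C_d$.

Volume comparison gives $N\le C_d\nu$. The chord metric satisfies (2), by the chord estimate for short chords and by $\|x-y\|_K\le2$ for long ones. Apply Theorem 1. ∎

### D.3 Proof of Corollary 5

Outside the stated event, $x=\pi_Mz$ is defined and $|x-z|\le\widehat\epsilon$. Minimality gives $|F(\widehat z)-u|\le b$. Hence $|F(\widehat z)-F(x)|\le2b$, and $|\widehat z-x|\le2Db$. ∎

## Appendix E. Proof of Proposition 3

Let $P\subset\mathbb R^{2d+3}$ be the $d$-skeleton of the standard $(2d+2)$-simplex. The van Kampen–Flores theorem says that every continuous map $P\to\mathbb R^{2d}$ identifies two points in disjoint faces (Matoušek, 2003, Theorem 5.1.1).

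**Step 1: a sphere that follows $P$.** Fix a smooth map $\psi:S^d\to\mathbb R^{2d+3}$ whose image contains $P$. Fix also a compactly supported smooth function $h:\mathbb R^{d+1}\to[0,1]$ equal to one on $[-1,1]^{d+1}$. On the sphere of radius $n\ge1$, define

$$\Phi(x)=\big(n\psi(x/n),\ G(x)\big),\qquad G(x)=\big(h(x-a),\ h(x-a)(x-a)\big)_{a\in\mathbb Z^{d+1}}.$$

Only finitely many coordinates are used. The map $G$ is bounded, and the first two derivatives of $\Phi$ are bounded, uniformly in $n$.

Choose $a$ with $h(x-a)=1$. If $|G(x)-G(y)|<1/2$, then $h(y-a)>1/2$, and division recovers $y-a$. Consequently

$$|\Phi(x)-\Phi(y)|\ge c\min\{1,|x-y|\}.$$

The image $M$ is thus an embedded sphere of volume at most $Cn^d$. Taylor's formula bounds the distance of any chord from the tangent plane at its initial point by $C$ times its squared length. By Federer (1959, Theorem 4.18), $\operatorname{reach}(M)\ge c$.

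**Step 2: a forced near-collision.** Let $F:M\to\mathbb R^{2d}$ be noncontracting and $D$-Lipschitz. Triangulate $nP$ with mesh at most one. For each vertex $v$, choose $\widetilde v\in M$ with first component $v$. Adjacent vertices satisfy $|\widetilde v-\widetilde w|\le C$.

Extend $v\mapsto F(\widetilde v)$ linearly. This map identifies two points in disjoint faces of $nP$, which are at distance at least $cn$. Vertices $v,w$ of their carriers satisfy

$$cn-2\le|\widetilde v-\widetilde w|\le|F(\widetilde v)-F(\widetilde w)|\le CD.$$

Take $n=c\nu^{1/d}$. ∎

## Appendix F. Proof of Proposition 4

We quantify a classical construction: embed a punctured manifold in $\mathbb R^{2d-1}$ (Hirsch, 1961) and cone off its boundary. Triangulate $M$ as in Appendix D.2. Call a map *tame* if it and its inverse are $N^C$-Lipschitz. Since $M$ is connected, the chord, path and barycentric metrics are tamely equivalent.

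**Step 1: embed a neighborhood of the dual skeleton.** Map the $j$th vertex of $K$ to $(j,j^2,\ldots,j^{2d-1})$, and call the linear extension $f_0$. Any $2d$ vertex images are affinely independent. By Cramer's rule,

$$|f_0(x)-f_0(y)|\ge\epsilon_0\|x-y\|_K,\qquad\epsilon_0=N^{-C}, \tag{16}$$

whenever the carriers of $x,y$ have at most $2d$ vertices together.

Move the images of the vertices of the barycentric subdivision $K'$ to a lattice of mesh $N^{-C}$. By the greedy choice of Appendix C, Step 4, we can keep any $2d$ of them affinely independent. We can also ensure that the resulting linear map $f$ differs from $f_0$ by an $(\epsilon_0/2)$-Lipschitz map.

Let $\Sigma$ be the set of points whose largest $K$-coordinate is attained at least twice. It is a $(d-1)$-dimensional subcomplex of $K'$, so $f|_\Sigma$ is tame by Cramer's rule.

For a sufficiently small $\eta=N^{-C}$, the map $f$ is also tame on the $\eta$-neighborhood $U$ of $\Sigma$. Indeed, two points of $U$ at distance less than $1/(2d+2)$ have carriers sharing an edge, so (16) applies. More distant pairs can be compared with nearby points of $\Sigma$.

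**Step 2: remove one ball.** Choose a spanning tree in the $1$-skeleton of $K$. Let $O$ be its regular neighborhood in the second barycentric subdivision, and put $W=M\setminus\operatorname{int}O$.

The manifold is a union of cones from the vertices of $K$ to subcomplexes of $\Sigma$. The set $W$ stays a fixed distance from the cone points. Reparametrizing the cone coordinate gives a tame homeomorphism of $M$ taking $W$ into $U$. Composing with $f$ gives a tame embedding $e:W\to\mathbb R^{2d-1}$.

**Step 3: parametrize the ball.** The set $O$ consists of $N$ zero-handles joined by $N-1$ one-handles. Build a planar disk $P_0$ from one polygon of bounded size for each vertex and one square for each tree edge. When $d=2$, use the cyclic orders given by an orientation of $O$.

By the PL disc theorem (Rourke and Sanderson, 1972), each handle is PL homeomorphic to its counterpart in $P_0\times[0,1]^{d-2}$. The homeomorphisms can be prescribed, compatibly with orientation, on the attaching discs. Only finitely many configurations occur, so their distortions are bounded.

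Triangulate $P_0$ without interior vertices, and place its $O(N)$ vertices in order at the corners of a regular polygon. This is a tame map onto a convex polygon. We obtain a tame homeomorphism $j$ from the unit $d$-ball onto $O$.

**Step 4: cone off.** Put $F=(e,0)$ on $W$, and

$$F(j(r\theta))=\big(r\,e(j(\theta)),\ 1-r\big),\qquad 0\le r\le1,\quad|\theta|=1.$$

This map is $N^C$-Lipschitz. Suppose two images are at distance $s$. If both points lie in $O$, the last coordinate gives $|r-r'|\le s$. The other coordinates then give $r|\theta-\theta'|\le N^Cs$. If exactly one lies in $O$, then $1-r\le s$, and we compare it with $j(\theta)\in W$. Thus $F$ is tame. ∎
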